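\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ms}{M^\star}
\newcommand{\is}{i^\star}
\newcommand{\gs}{g^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{The Memory Cost of a Semi-Random Adversary in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incoherent $n\times n$ matrix of small rank can be completed from $\tO(n)$ random entries, and therefore with $\tO(n)$ memory. In the semi-random model, an adversary reveals additional correct entries. These are known to be harmless for nearly-linear time algorithms, provided that the algorithm can go over all the entries repeatedly.

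We show that the additional entries do cost memory, and we determine how much. Suppose the entries are read once, and consider bounded rank, bounded incoherence, small integer entries, and reveal probability $p=\mathrm{polylog}(n)/n$. Exact recovery takes $\widetilde\Theta(n^{3/2})$ bits if each entry is revealed independently with probability at least $p$. It takes $\widetilde\Theta(n^2)$ bits if the adversary sees the random entries before adding its own. The lower bounds are unconditional and the algorithms run in polynomial time.

Our algorithms are built on a new pre-processing step. It accepts or rejects each entry on arrival, uses $\tO(n)$ memory, and turns any semi-random stream into an unweighted expander. With it, $\tO(n)$ memory suffices for approximate recovery in one pass. The same memory suffices for exact recovery in two passes against the first adversary, and in $O(\log n/\log\log n)$ passes against the second.
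\end{abstract}

\section{Introduction}

Small memory is one of the main attractions of non-convex methods in machine learning. Stochastic gradient descent stores the current model, looks at one observation, takes a step, and forgets the observation. For matrix completion, where the task is to recover a rank-$r$ matrix $\Ms\in\R^{n\times n}$ from some of its entries, the model consists of two $n\times r$ factors. With a suitable initialization, this approach provably works when the entries are uniformly random \cite{JKN16}.

Observations are seldom uniform. In a recommendation system, some users rate far more items than others, and popular items draw most of the ratings. Cheng and Ge \cite{CG18} modeled this with a \emph{semi-random} adversary, which may add any correct entries to a uniform sample. They showed that the added entries break standard non-convex algorithms. They also gave a pre-processing step that reweights the observations into an expander, after which non-convex optimization recovers $\Ms$ approximately. Kelner, Li, Liu, Sidford and Tian \cite{KLLST24} later reached high accuracy in nearly-linear time.

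Both repairs iterate over all the revealed entries, and the adversary can reveal close to $n^2$ of them. In this paper we ask whether robustness can be had while the data is read once and mostly forgotten. For approximate recovery it can. For exact recovery it cannot, whatever the algorithm.

\subsection{Matrix Completion in a Stream}
\label{sec:model}

The matrix $\Ms$ is fixed first. The revealed entries $(i,j,\Ms_{i,j})$ then arrive one at a time, without repetition. We consider the two versions of the semi-random model described in \cite{CG18}, and let the adversary choose the order as well.
\begin{itemize}
\item An \emph{oblivious} adversary knows $\Ms$. It chooses probabilities $p_{i,j}\ge p$ and an ordering of the $n^2$ positions. Each position is then revealed, at its turn, independently with probability $p_{i,j}$.
\item An \emph{adaptive} adversary knows $\Ms$ and a random set $\Omega_0$, which contains each position independently with probability $p$. It reveals any set $\Omega\supseteq\Omega_0$ in any order.
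\end{itemize}
The second adversary can simulate the first. Neither sees the algorithm's coins. The algorithm computes its answer from the final contents of its memory, and it should succeed with probability at least $2/3$.

The obvious way to save memory is to subsample the stream. This thins the random entries as much as the added ones, so one must keep about $n/p$ entries in the worst case. When $p$ is near the threshold for recovery, that is nearly the whole matrix.

\subsection{Our Results}

We begin with pre-processing. Identify a set of positions with its $0/1$ matrix, and let $J$ be the all ones matrix.

\begin{problem}[Filtering a Semi-Random Stream]
\label{prob:filter}
Decide irrevocably, as each entry arrives, whether to keep it. The set $H$ of kept positions should be sparse, and a multiple of $H$ should be close to $J$ in spectral norm.
\end{problem}

Streaming graph sparsifiers do not solve Problem~\ref{prob:filter}, because they approximate the graph that the adversary built. The difficulty is that each random entry appears only once, at a moment of the adversary's choosing.

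\begin{theorem}[Pre-processing]
\label{thm:pre}
Let $0<\beta\le1$ and $p\ge C\log^2n/(\beta^4n)$. There is an online algorithm, with memory $\tO(n/\beta^2)$ and total time $\tO(n^2/\beta^6)$, that has the following guarantee against an adaptive adversary. With high probability, it keeps a set $H$ with $O(\log n/\beta^2)$ positions in each row and column, and $\norm{H/\rho-J}\le\beta n$ for a known $\rho=\Theta(\log n/(\beta^2n))$.
\end{theorem}

Consequently one pass and $\tO(n\cdot\poly(\mu,r,1/\eps))$ memory give an estimate with $\norm{\widehat M-\Ms}_F^2\le\eps\norm{\Ms}_F^2$, where $\mu$ is the incoherence parameter. The landscape guarantee of \cite{CG18} also applies to the kept entries (Section~\ref{sec:approx}).

Such an estimate may be wrong on a few rows. Our main result determines the price of getting every row right.

\begin{theorem}[Main, Lower Bounds]
\label{thm:lower}
Let $20/n\le p\le 1/(10\sqrt n)$. Suppose a one-pass algorithm recovers every $\pm1$ matrix of rank at most $3$ whose incoherence and condition number are below a certain universal constant. Then it uses
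\begin{enumerate}
\item[(1)] $\Omega\big(n^{3/2}/(pn)^2\big)$ bits if it works against oblivious adversaries, and
\item[(2)] $\Omega(n/p)$ bits if it works against adaptive adversaries.
\end{enumerate}
\end{theorem}

\begin{theorem}[Main, Algorithms]
\label{thm:upper}
Let $\Ms$ be $\mu$-incoherent of rank $r$, with integer entries in $[-q,q]$. There is $K=\poly(\mu,r,q)$ such that, for $p\ge K\log^2n/n$, we can recover $\Ms$ exactly in polynomial time with
\begin{enumerate}
\item[(1)] one pass and $\tO(Kn^{3/2})$ bits against an oblivious adversary;
\item[(2)] one pass and $\tO(Kn/p)$ bits against an adaptive adversary;
\item[(3)] two passes and $\tO(Kn)$ bits against an oblivious adversary;
\item[(4)] $O(\log n/\log\log n)$ passes and $\tO(Kn)$ bits against an adaptive adversary.
\end{enumerate}
\end{theorem}

If running time is not restricted, the dependence on $q$ in (1) and (2) can be made polylogarithmic (Appendix~\ref{app:large}). The next table summarizes the one-pass memory for bounded $\mu,r,q$ and $pn=\mathrm{polylog}(n)$.

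\begin{center}
\begin{tabular}{l|ccc}
 & no adversary & oblivious & adaptive\\ \hline
approximate recovery & $\tO(n)$ & $\tO(n)$ & $\tO(n)$\\
exact recovery & $\tO(n)$ & $\widetilde\Theta(n^{3/2})$ & $\widetilde\Theta(n^2)$
\end{tabular}
\end{center}

The counter-examples of \cite{CG18} defeat particular objectives and initializations. Theorem~\ref{thm:lower} applies to every one-pass method, even one that only promises entrywise error below $1$. For example, no step size rule, regularizer or online reweighting makes one epoch of finite-precision gradient descent exact, even if the factors have $n^{0.49}$ columns. The theorems also separate the two semi-random models, which are equally easy for the convex relaxation.

\subsection{Related Work}

\paragraph{Matrix Completion.}
Nuclear norm minimization recovers incoherent matrices from uniform samples \cite{CR09,Recht11}, and extra entries cannot hurt it. For uniform samples, non-convex methods now have near-optimal \cite{CLY26} and optimal \cite{Hariri26} sample complexity. Bhojanapalli and Jain \cite{BJ14} studied completion from expanders, and Corollary~\ref{cor:approx} uses their spectral estimator. The plan of recovering most rows and columns and then repairing the rest comes from \cite{KLLST23}.

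\paragraph{Completion with Limited Memory.}
The streaming algorithms in \cite{YLP15,JKN16} assume uniform sampling. Online matrix prediction \cite{HKS12} allows an arbitrary stream, but it bounds the loss on the revealed entries and does not recover the others.

\paragraph{Semi-Random Model.}
The model originates in work on graph problems \cite{BS95,FK01}. For matrix completion, the closest works are \cite{CG18,KLLST24}, which optimize running time. Moitra, Perry and Wein \cite{MPW16} proved that helpful changes can move the statistical threshold of community detection. In our setting the added entries never destroy information, and their cost is purely one of memory.

\paragraph{Graph Sparsification.}
Sparsifiers of the input graph can be built in one pass \cite{KL13} and online \cite{CMP16}. Like \cite{BSS12,CG18}, we select edges with a matrix potential. Ours is the trace exponential, used in the manner of \cite{AK07,Zouzias12}. The new ingredient is a private random graph against which the stream is balanced. It makes the filter construct, online, something akin to a dense model \cite{RTTV08} of the entries that it rejects.

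\paragraph{Learning with Abstention.}
Our filter is related in spirit to learners that abstain in order to withstand injected examples \cite{GKKM20,GHMS23}. The weighting scheme and square-root tradeoff in Appendix~\ref{app:large} adapt ideas from apple tasting \cite{HLL00,CM24}.

\section{Preliminary}

\subsection{Notations}
A \emph{line} is a row or a column. We view the $2n$ lines as vertices and the positions $e=(i,j)$ as edges of a bipartite graph. For such an edge, define the $2n\times2n$ matrices
\[
A_e=\chi_i\chi_j^\top+\chi_j\chi_i^\top,\qquad D_e=A_e^2=\chi_i\chi_i^\top+\chi_j\chi_j^\top,
\]
where $\chi_i$ and $\chi_j$ are the basis vectors of row $i$ and column $j$. We write $\norm{\cdot}$ for the spectral norm and $*$ for the entrywise product. The symbols $C,c$ denote large and small universal constants, and $n$ is sufficiently large. The notation $\tO$ hides powers of $\log n$, and a real entry occupies one word of $O(\log n)$ bits. Algorithms are told $n,p,\mu,r,q$. Mutual information $I(\cdot\,;\cdot)$ is in nats, and $\TV$ is total variation distance.

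\subsection{Consequences of Incoherence}
Let $\Ms=X\Sigma Y^\top$ be a compact SVD, with largest singular value $\sigma_1$ and condition number $\kappa$. The matrix is \emph{$\mu$-incoherent} if all rows of $X$ and $Y$ have squared norm at most $\mu r/n$. Set
\[
\alpha=1/(\mu r),\qquad h=\lceil 40r/\alpha\rceil .
\]
We use two standard facts.
\begin{enumerate}
\item[(F1)] For every matrix $E$, we have $\norm{E*\Ms}\le(\mu r\sigma_1/n)\norm E$.
\item[(F2)] In any factorization $\Ms_{i,j}=\inner{u^\star_i,v^\star_j}$ in $\R^r$, every proper subspace misses at least $\alpha n$ of the $v^\star_j$, and at least $\alpha n$ of the $u^\star_i$.
\end{enumerate}
The first is Schur's bound $\norm{E*(UV^\top)}\le\norm E\max_i\norm{U_i}\max_j\norm{V_j}$. For the second, note that $\sum_j\inner{Y_j,x}^2=1$ for a unit vector $x$, and each term is at most $1/(\alpha n)$.

\section{Pre-Processing: Filtering the Stream}
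\label{sec:filter}

We first state a guarantee that holds for every stream, with no randomness in the input.

\begin{theorem}[The Filter]
\label{thm:filter}
Let $n^{-1/3}\le\beta\le1$. On any stream of positions that is independent of its coins, Algorithm~\ref{alg:filter} maintains a set $H$ of kept positions and, implicitly, a growing set $S\subseteq[n]^2$ such that:
\begin{enumerate}
\item[(1)] Any position that is outside $S$ when it arrives is kept.
\item[(2)] With high probability, at the end of the stream, $H$ has maximum degree at most $15\rho n$, there have been at most $17\rho n^2$ updates, and $\norm{H/\rho-S}\le\beta n$.
\end{enumerate}
\end{theorem}

We call $S$ the \emph{shadow}. The algorithm may reject an entry only if it lies in the shadow, and the kept entries approximate the entire shadow, including positions that never arrive.

The algorithm draws a sparse random graph $Q$, the \emph{template}. It maintains a symmetric matrix $\Theta$ in which template edges count positively and kept edges count negatively. With $P=\exp(\Theta)$, the \emph{score} of a position is
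\[
c(e)=\frac{\inner{P,A_e}}{\inner{P,D_e}}.
\]
An edge with a high score can be subtracted without increasing $\tr P$, and an edge with a low score can be added. We use estimates $\hat c(e)$ with $|\hat c(e)-c(e)|\le\lambda$, refreshed whenever $\Theta$ is updated. A position is \emph{low} if $\hat c(e)\le4\lambda$.

\begin{algorithm}[ht]
\caption{Filter with accuracy $\beta$.}
\label{alg:filter}
$\lambda=\beta/C\le 1/20$, \ $\ell=\ln(2n)$, \ $\rho=\ell/(\lambda^2n)$, \ $H=S=\emptyset$, \ $\Theta=0$\;
Put each position into $Q$ independently with probability $\rho$, and run \textsc{Settle}\;
\For{each arriving position $e$ that is not low}{
 Add $e$ to $H$, update $\Theta\gets\Theta-\lambda A_e+\lambda^2D_e$, and run \textsc{Settle}\;
}
\BlankLine
\textsc{Settle}:\\
\While{some low position is outside $S$}{
 Add the lexicographically first such position $e$ to $S$\;
 \lIf{$e\in Q$}{update $\Theta\gets\Theta+\lambda A_e-7\lambda^2D_e$}
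}
\end{algorithm}

The \emph{log} is the sequence of updates to $\Theta$, each recorded by its position and its type. We need two lemmas, both proved in Appendix~\ref{app:filter}.

\begin{lemma}
\label{lem:potential}
Suppose $Q$ has maximum degree at most $2\rho n$ and all estimates so far were accurate. Then $H$ has maximum degree at most $15\rho n$, $\norm{H-(Q\cap S)}\le15\lambda\rho n$, and $\norm\Theta=O(\ell)$.
\end{lemma}

\begin{lemma}
\label{lem:implement}
Algorithm~\ref{alg:filter} has two implementations, each using $\tO(n/\beta^2)$ memory with high probability.
\begin{enumerate}
\item[(1)] With deterministic estimates, it runs in polynomial time. Membership in the current or any earlier shadow can be decided in polynomial time and the same memory.
\item[(2)] With randomized estimates, accurate with high probability, it runs in time $\tO(n^2/\beta^6)$.
\end{enumerate}
In both cases $S$ is a function of the log and of the coins used for the estimates.
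\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
After \textsc{Settle}, every low position is in $S$. This proves (1).

Since $\rho n\ge400\ell$, the template has maximum degree at most $2\rho n$ with high probability. Lemma~\ref{lem:potential} then bounds the degrees of $H$, and the number of updates is at most $|H|+|Q|\le17\rho n^2$.

For a fixed set $U$ of positions, the matrix Bernstein inequality \cite{Tropp12} gives, with high probability,
\begin{equation}
\label{eq:bernstein}
\norm{(Q\cap U)-\rho U}=O\big(\sqrt{\rho n\ell}+\ell\big)=O(\lambda\rho n).
\end{equation}
The run depends on $Q$ only through the tests ``$e\in Q$'' for $e\in S$. So, conditioned on the entire run, the positions outside $S$ still belong to $Q$ independently with probability $\rho$. We may therefore use \eqref{eq:bernstein} both for $U=J$ and for $U=J-S$. Subtracting gives $\norm{(Q\cap S)-\rho S}=O(\lambda\rho n)$. Together with Lemma~\ref{lem:potential}, this yields $\norm{H/\rho-S}=O(\lambda n)\le\beta n$.
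\end{proof}

\subsection{From Shadows to Expanders}

The adversary has considerable control over the shadow. However, the shadow has a short description, so it cannot cover most of $\Omega_0$ without covering almost everything.

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Run the filter with accuracy $\beta/2$, which is allowed because $p\le1$ forces $\beta\ge n^{-1/4}$. Fix the coins of the estimates, and let $k=17\rho n^2=O(n\log n/\beta^2)$. There are at most $(2n^2+1)^k$ logs of length at most $k$, and each determines a set $U=J-S$.

If $|U|\ge\beta^2n^2/4$, the assumption on $p$ gives $p|U|\ge100k\ln n$. By the Chernoff bound, $|\Omega_0\cap U|\le k$ then has probability at most $e^{-p|U|/8}\le n^{-12k}$. A union bound shows that, with high probability, this happens for no such log.

In the actual run, Theorem~\ref{thm:filter}(1) gives $\Omega_0\cap U\subseteq H$, so $|\Omega_0\cap U|\le k$. Hence $\norm{J-S}\le\sqrt{|U|}\le\beta n/2$, and Theorem~\ref{thm:filter}(2) finishes the proof.
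\end{proof}

\section{Application to Matrix Completion}

\subsection{Approximate Recovery}
\label{sec:approx}

\begin{corollary}
\label{cor:approx}
Let $\Ms$ be a real $\mu$-incoherent matrix of rank $r$, let $0<\eps<1$, and let $p\ge C\mu^4r^6\log^2n/(\eps^2n)$. Against an adaptive adversary, one pass and $\tO(\mu^2r^3n/\eps)$ memory suffice to find, with high probability, a factored matrix $\widehat M$ with $\norm{\widehat M-\Ms}_F^2\le\eps\norm{\Ms}_F^2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pre} with $\beta^2=\eps/(18\mu^2r^3)$, and let $W=H/\rho$. By (F1), the sparse matrix $G=W*\Ms$ satisfies $\norm{G-\Ms}\le\beta\mu r\sigma_1$. Subspace iteration \cite{HMT11} finds $\widehat M$ of rank at most $r$ with $\norm{G-\widehat M}\le2\sigma_{r+1}(G)\le2\norm{G-\Ms}$. Since $\widehat M-\Ms$ has rank at most $2r$, its squared Frobenius norm is at most $2r(3\beta\mu r\sigma_1)^2=\eps\sigma_1^2$.
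\end{proof}

One can also hand the kept entries to a non-convex solver. Theorem~4.4 of \cite{CG18} concerns nonnegative weights with line sums at most $n$ that are within $c\eps n/(\mu r\kappa)^3$ of $J$ in spectral norm. For such weights, every local minimum of their regularized least-squares objective has squared error at most $\eps\norm{\Ms}_F^2$.

To meet the condition on line sums, scale each line of $W$ by $\min\{1,n/(\text{its sum})\}$. On each side, the vector of scaling factors is within $\norm{W-J}/\sqrt n\le\beta\sqrt n$ of the all ones vector. The scaled matrix is therefore within $3\beta n$ of $J$, and their theorem applies once $3\beta\le c\eps/(\mu r\kappa)^3$.

\subsection{Recovering and Certifying Most Lines}

For the rest of this section we assume the hypotheses of Theorem~\ref{thm:upper}. The first step turns an estimate with few wrong entries into a factorization with few wrong vectors.

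\begin{lemma}
\label{lem:pivot}
Let $Z$ differ from $\Ms$ in $t\le n^2/(40h^2)$ entries. Draw $h$ rows and $h$ columns uniformly and independently. With probability at least $9/10$, they contain an invertible $r\times r$ block $Z[I,I']$, and for any such block the following hold. The block agrees with $\Ms$. The vectors
\[
u_i=Z[i,I']^\top,\qquad v_j=Z[I,I']^{-1}Z[I,j]
\]
agree with a factorization $\Ms_{i,j}=\inner{u^\star_i,v^\star_j}$ on all but $80ht/n$ lines.
\end{lemma}

\begin{proof}
Define $u^\star_i,v^\star_j$ by the same formulas with $\Ms$ in place of $Z$. By (F2), the expected number of draws needed to span $\R^r$ is at most $r/\alpha$ on each side. The expected number of wrong entries in the sampled $h\times h$ block is at most $1/40$. The expected number of wrong entries in the sampled lines is $2ht/n$, and each of them spoils one vector. Four applications of Markov's inequality finish the proof.
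\end{proof}

We do not yet know which vectors are wrong, and the adversary could hide the random entries behind entries in those lines. The expansion of $H$ lets us remove them.

\begin{lemma}
\label{lem:certify}
Against an adaptive adversary, one pass, polynomial time and $\tO(Kn)$ bits suffice for the following, with probability at least $4/5$. We find a set $T$ of at most $\alpha n/2$ lines, and the vectors of all lines outside $T$ in a factorization $\Ms_{i,j}=\inner{u^\star_i,v^\star_j}$.
\end{lemma}

\begin{proof}
Use Corollary~\ref{cor:approx} with $\eps=c/(qh)^2$. Rounding $\widehat M$ gives a matrix with at most $4\eps q^2n^2$ wrong entries. Lemma~\ref{lem:pivot} gives vectors that are wrong on a set $B$ of at most $\alpha n/(20r)$ lines. The accuracy of the filter satisfies $\beta\le\alpha/(20r)$ and $8\beta^2\mu r^2\le\alpha/20$.

Let $d=\rho n$. The average degree of a graph is at most its largest eigenvalue. So for any set $T'$ of lines,
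\begin{equation}
\label{eq:expand}
\text{the average degree of $H$ on $T'$ is at most } d\,\big(|T'|/(2n)+\beta\big).
\end{equation}

Start with $T=\emptyset$. Call an $H$-neighbor of a line \emph{usable} if it is outside $T$ and the edge between them satisfies $\inner{u_i,v_j}=\Ms_{i,j}$. For a line outside $T$, greedily remove bases of $\R^r$ from the vectors of its usable neighbors until the rest do not span. If this yields fewer than $\alpha d/(4r)$ bases, add the line to $T$. Repeat until no line can be added.

\emph{All wrong lines end in $T$.} Consider a line in $B\setminus T$. Each of its bases includes a line of $B\setminus T$, because a basis of correct vectors would force its own vector to be correct. Thus $H$ has minimum degree at least $\alpha d/(4r)$ on $B\setminus T$. By \eqref{eq:expand}, this set is empty.

\emph{The set $T$ is small.} For a row $i$, let $G_i=\sum_jW_{i,j}Y_j^\top Y_j\in\R^{r\times r}$. Then
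\[
\sum_i\norm{G_i-I_r}_F^2\le\norm{W-J}^2\sum_j\norm{Y_j}^4\le\beta^2\mu r^2n .
\]
Call the row \emph{poor} if $\lambda_{\min}(G_i)<1/2$, and treat columns likewise. There are at most $8\beta^2\mu r^2n$ poor lines. As in (F2), if a line is not poor, every proper subspace misses the true vectors of at least $\alpha d/2$ of its neighbors.

Let $T_0$ consist of $B$ and the poor lines, so $|T_0|\le\alpha n/10$. Suppose a line outside $T_0$ is added to $T$. Its leftover vectors lie in a proper subspace, and its bases used fewer than $\alpha d/4$ neighbors. So at least $\alpha d/4$ of its neighbors are in $B$ or already in $T$. This is impossible if $T_0$ is empty. Otherwise, if $|T_0|$ such lines were added, the first $|T_0|$ of them together with $T_0$ would have average degree at least $\alpha d/4$. This contradicts \eqref{eq:expand}, so $|T|\le2|T_0|$.
\end{proof}

\subsection{Exact Recovery: Proof of Theorem~\ref{thm:upper}}

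Against an oblivious adversary, we give each arriving entry to the algorithm of Lemma~\ref{lem:certify} with probability $1/2$, and we condition on that algorithm's input and coins. This fixes $T$. The positions are still revealed independently, each with probability at least $p/2$. We always condition on the success of Lemma~\ref{lem:certify}.

\begin{proof}[Proof of (2), (3) and (4)]
In a later pass, each line of $T$ collects entries whose other line is outside $T$, keeping an entry only if it brings a new linearly independent vector. With $r$ entries it solves for its own vector.

Say that a line is \emph{blocked} by $T$ if its revealed neighbors outside $T$ do not span $\R^r$. The vectors on one side span at most $(n+1)^r$ different subspaces. So for a fixed $T$ with $|T|\le\alpha n/2$, and independent reveal probabilities at least $p/2$, (F2) bounds the probability that a given line is blocked by
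\[
(n+1)^re^{-\alpha pn/4}\le e^{-\alpha pn/8}.
\]
Thus one more pass finishes the job against an oblivious adversary. This proves (3).

For (4), consider blocking with respect to $\Omega_0$, since extra entries only help. Suppose a set of $t$ lines, with $1\le t\le\alpha n/2$, blocks more than $t/\log n$ lines. Then it blocks $k=\lceil t/(2\log n)\rceil$ lines on the same side, and these events are independent. The probability that any set of size $t$ does so is at most
\[
(2n)^t\cdot2n^k\cdot e^{-\alpha pnk/8}\le n^{-10}.
\]
Hence each pass shrinks $T$ by a factor of $\log n$, which proves (4).

For (2), let $p_0=K\log^2n/n$ and store each entry with probability $p_0/p$. With high probability we store $\tO(Kn/p)$ entries. They form a semi-random instance with reveal probability $p_0$, and we run (4) on them in memory.
\end{proof}

For (1), we use shadows to remember the values of entries that we did not store.

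\begin{proof}[Proof of (1)]
In parallel with Lemma~\ref{lem:certify}, run one filter for each integer $a\in[-q,q]$ on the entries of value $a$. Use accuracy $\beta=n^{-1/4}$ and deterministic estimates. Let $H^a$ and $S^a$ be the kept set and the shadow of filter $a$.

A position is a \emph{conflict} if it lies in two or more shadows. A line is \emph{heavy} if it contains more than $\gamma n$ conflicts, where $\gamma=\alpha/(10r)$. We \emph{store} an entry of value $a$ if, just before it arrives, it is outside $S^a$ or one of its lines is heavy. Lemma~\ref{lem:implement}(1) lets us test these conditions in polynomial time.

\emph{Memory.} The filters use $\tO(qn^{3/2})$ bits, and every entry stored for the first reason belongs to some $H^a$. It remains to count heavy lines. The matrix $Z^a=(\Ms-aJ)*(\Ms-aJ)$ is nonnegative, vanishes on $H^a$, and is at least $1$ wherever $\Ms\ne a$. So the final set $E$ of conflicts satisfies, entry by entry,
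\[
0\le E\le\sum_aS^a*Z^a=\sum_a(S^a-H^a/\rho)*Z^a .
\]
By (F1) and $\sigma_1\le qn$, an entrywise product with $\Ms-aJ$ increases the spectral norm by a factor of at most $2\mu rq$. Theorem~\ref{thm:filter} now gives $\norm E\le(2q+1)(2\mu rq)^2\beta n$.

The squared row sums of $E$ add up to at most $n\norm E^2$, and so do the squared column sums. Hence at most $2\norm E^2/(\gamma^2n)\le K\sqrt n$ lines are ever heavy. They contain at most $Kn^{3/2}$ entries.

\emph{Decoding.} Fix a row $i\in T$; columns are symmetric. Take the shadows at the last moment between arrivals when row $i$ was not heavy, or empty shadows if there was no such moment. If $(i,j)$ lies in exactly one of them, say $S^a$, let $f(j)=a$.

Let $F$ be the set of columns $j$ such that $(i,j)$ would be stored if it were revealed at its turn. If $j\notin F$, then at that turn row $i$ was not heavy, and $(i,j)$ was in the shadow of its true value. Therefore $f(j)=\Ms_{i,j}$ for all but at most $\gamma n$ columns outside $F$.

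Fix a subspace $\mathcal V$ spanned by true column vectors, and consider the columns $j\notin T$ with $v^\star_j\notin\mathcal V$. Whether $j\in F$ is decided before the turn of $(i,j)$. So the probability that $F$ contains more than $\gamma n$ of these columns, and that row $i$ stores none of them, is at most $e^{-p\gamma n/2}$. By a union bound, with high probability this happens for no line and no $\mathcal V$.

Now let $\mathcal V$ be the span of the vectors $v^\star_j$ with $j\notin T$ and $(i,j)$ stored. For a column $j\notin T$ with $v^\star_j\in\mathcal V$, the stored entries determine $\Ms_{i,j}$ by linearity. For the other columns outside $T$ we use $f(j)$. This gives the correct value for all but $2\gamma n$ columns outside $T$.

By (F2), we can greedily find at least $\alpha n/(2r)=5\gamma n$ disjoint bases among the columns outside $T$. We solve for $u^\star_i$ from each basis, and the majority answer is correct.
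\end{proof}

\section{Lower Bounds for Exact Recovery}

In this section we prove Theorem~\ref{thm:lower}. In both constructions, one sign of one row is visible only through that row's random entries. The adversary hides these among entries that look the same and later turn out to be uninformative. The analysis uses the conditional information method of \cite{BJKS04}.

We give distributions over matrices and adversaries, so we may fix the algorithm's coins. Let $s$ be its memory in bits. Each phase of the stream is in lexicographic order. For simplicity, $12$ divides $n$. We repeatedly use the inequality $\sum_jI(N_j;\Pi\mid Y)\le I(N;\Pi\mid Y)$, valid when the $N_j$ are independent given $Y$.

\subsection{The Adaptive Adversary}

\paragraph{The Matrix.}
There are $n/3$ columns of each of three types: the all $+1$ vector, the all $-1$ vector, and a random sign vector $x$. We call the last type \emph{informative}. With high probability $x$ is nearly orthogonal to the all ones vector, so $\Ms$ has rank $2$ and $\mu,\kappa=O(1)$.

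\paragraph{The Stream.}
Draw a uniform row $\is$ and $k\sim\mathrm{Bin}(n/3,p)$. Row $\is$ will have $k$ random entries in informative columns. If $k>pn$, which has probability below $0.01$, assign the types and place these entries uniformly, sample the other positions as usual, and let the adversary add nothing. Otherwise let $L=\lfloor1/(3p)\rfloor$ and proceed as follows.
\begin{enumerate}
\item Choose uniformly random disjoint sets $C_g^+,C_g^-$ of $k$ columns each, for $g\in[L]$, and a uniform $\gs\in[L]$. Both $C_{\gs}^\pm$ are informative. For $g\ne\gs$, the columns of $C_g^\pm$ are all $\pm1$. Assign the remaining types uniformly.
\item For $g\in[L]$ and $i\in[n]$, draw a uniform sign $x_{g,i}$ and a uniform bit $b_{g,i}$. Let $x=(x_{\gs,i})_i$, and set $b_{\gs,\is}=1$.
\item Let $\Omega'$ contain each position independently with probability $p$. Obtain $\Omega_0$ from $\Omega'$ by replacing its informative positions in row $\is$ with $\{\is\}\times C_{\gs}^{x_{\is}}$.
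\end{enumerate}
In the first phase, for every $(g,i)$ with $b_{g,i}=1$, reveal row $i$ on $C_g^{x_{g,i}}$. These entries have value $x_{g,i}$, whether or not $g=\gs$. In the second phase, reveal the rest of $\Omega_0$.

The number $k$ is independent of $\Ms$. Given $\Ms$, $\is$ and $k$, symmetry shows that $C_{\gs}^{x_{\is}}$ is a uniform $k$-subset of the informative columns. So $\Omega_0$ has the required law and is independent of $\Ms$, and this is a valid adaptive adversary.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Call $(g,i)$ \emph{exposed} if $\Omega'$ meets $\{i\}\times(C_g^+\cup C_g^-)$. Each pair is exposed with probability at most $2kp\le0.02$. Let $Y$ consist of the sets $C_g^\pm$, the set $\Omega'$, all the signs, and the bits of the exposed pairs. Let $\Pi$ be the memory after the first phase.

First omit the step that sets $b_{\gs,\is}=1$. Then $(\Pi,Y)$ is independent of $(\gs,\is)$, and
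\[
\sum_{g,i}I(b_{g,i};\Pi\mid Y)\le s .
\]
For an unexposed pair $(g,i)$, let $Y'$ be $Y$ without $x_{g,i}$. Let $P_+,P_-,P_0$ be the laws of $\Pi$ given $Y'$ and given that $b_{g,i}x_{g,i}$ equals $+1,-1,0$. The law $P_0$ does not depend on $x_{g,i}$, because this pair then contributes nothing to the first phase. By Pinsker's inequality, the term of $(g,i)$ at this value of $Y'$ is at least
\[
\tfrac14\TV(P_+,P_0)^2+\tfrac14\TV(P_-,P_0)^2\ \ge\ \tfrac18\TV(P_+,P_-)^2 .
\]
So for a uniform pair, counting exposed pairs as zero, the expectation of $\TV(P_+,P_-)$ is at most $\sqrt{8s/(nL)}$.

Return to the real instance, and suppose $(\gs,\is)$ is unexposed. The second phase is determined by $Y'$, $\gs$, $\is$ and the column types. Given all of these, $x_{\is}$ is a uniform sign and $\Pi$ has law $P_{x_{\is}}$. The algorithm therefore finds $x_{\is}$ with probability at most $0.53+\sqrt{2s/(nL)}$. This forces $s=\Omega(nL)=\Omega(n/p)$.
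\end{proof}

The proof uses the memory bound at only one moment. It thus also rules out compressing one batch of observations offline, to $o(n/p)$ bits, before a second batch is seen.

\subsection{The Oblivious Adversary}

An oblivious adversary cannot build decoys around the random entries, so it must hide a few entries wherever they happen to fall. The next lemma bounds how visible such entries are.

\begin{lemma}
\label{lem:plant}
Let $\nu_0$ be the law of a bit and a symbol from a finite alphabet that includes $\circ$ and $\bullet$. Suppose the bit is $1$ with probability $\theta=\nu_0(1,\circ)$, and $\nu_0(0,\circ)\ge\theta/2$. For $0\le\zeta\le\min\{\theta/2,\nu_0(0,\bullet)\}$, obtain $\nu_\zeta$ by moving mass $\zeta$ from $(1,\circ)$ to $(1,\bullet)$, and mass $\zeta$ from $(0,\bullet)$ to $(0,\circ)$.

Let $(N_j,Y_j)_{j\le k}$ be independent with law $\nu_\zeta$, and let $\Pi$ be generated from $N$ by a fixed randomized map with $I(N;\Pi)\le\iota$. Then the laws of $(\Pi,Y)$ under $\nu_0$ and $\nu_\zeta$ are at distance at most $6\zeta\sqrt{k\iota/\theta}$.
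\end{lemma}

\begin{proof}
Neither marginal of $\nu_\zeta$ depends on $\zeta$. So for every $\zeta$,
\[
\sum_jI(N_j;\Pi\mid Y)\le I(N;\Pi\mid Y)\le I(N;\Pi)\le\iota .
\]
Let $P_1,P_0$ be the laws of $\Pi$ given $Y_{-j}$ and $N_j=1,0$, and let $\tau_j$ be the expectation of $\TV(P_1,P_0)$. Given $Y_{-j}$ and $Y_j=\circ$, the law of $\Pi$ is a mixture that puts weight at least $1/3$ on $P_0$. By the inequalities of Pinsker and Jensen,
\[
I(N_j;\Pi\mid Y)\ge\nu_\zeta(1,\circ)\cdot2(\tau_j/3)^2\ge\theta\tau_j^2/9 .
\]
Hence $\sum_j\tau_j\le3\sqrt{k\iota/\theta}$. By the product rule, the derivative of $\Pr[\Pi=\pi,Y=y]$ in $\zeta$ is
\[
\sum_j\big(\mathbf 1[y_j=\bullet]-\mathbf 1[y_j=\circ]\big)\big(\Pr[\pi,y_{-j}\mid N_j=1]-\Pr[\pi,y_{-j}\mid N_j=0]\big).
\]
Its $\ell_1$ norm is at most $4\sum_j\tau_j$. Integrating over $\zeta$ proves the lemma.
\end{proof}

\paragraph{The Reference World.}
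Let $g=\lceil\sqrt n\rceil$ and $\theta=1/g$. Let $R$ be the first $n/2$ rows. Choose a uniform $g$-subset $R^\star\subseteq R$ and a uniform $\is\in R^\star$. Sample the following sets in order, with independent coins.
\begin{enumerate}
\item Each position joins $\Omega_3$ with probability $1/2$.
\item Each position of $(R\times[n])\setminus\Omega_3$ joins $\Omega_1$ with probability $\theta$.
\item Each column in which $\Omega_1$ avoids the rows $R^\star$ joins $\mathcal C$ with probability $1/2$. Let $\mathcal A=[n]\setminus\mathcal C$.
\item Each position of $(R^\star\times\mathcal C)\setminus\Omega_3$ joins $\Omega_2$ with probability $1/2$.
\item Each $j\in\mathcal C$ with $(\is,j)\notin\Omega_2\cup\Omega_3$ joins $\mathcal B$ with probability $1/2$.
\end{enumerate}
The stream reveals $\Omega_1$, then $\Omega_2$, then $\Omega_3$. For a sign $\sigma$, the matrix is as follows.
\begin{center}
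\begin{tabular}{l|ccc}
 & $\mathcal A$ & $\mathcal C\setminus\mathcal B$ & $\mathcal B$\\ \hline
rows in $R\setminus R^\star$ & $+$ & $+$ & $+$\\
rows in $R^\star\setminus\{\is\}$, and half of the rows outside $R$ & $+$ & $-$ & $-$\\
the other rows outside $R$ & $+$ & $-$ & $+$\\
row $\is$ & $+$ & $-$ & $\sigma$
\end{tabular}
\end{center}
With high probability each class of columns has size $\Omega(n)$. Then $\Ms$ is a blow-up of a fixed invertible $3\times3$ matrix with blocks of side $\Omega(n)$, so $\mu,\kappa=O(1)$.

\paragraph{Two Valid Worlds.}
The reference world never reveals $\{\is\}\times\mathcal B$. So its stream does not depend on $\sigma$, but it is not a valid instance. We perturb it in two ways, each time replacing $\nu_0$ by $\nu_\zeta$ and leaving all other steps unchanged.
\begin{itemize}
\item \emph{World $+$, with $\sigma=+1$.} Condition on $\Omega_3,R^\star,\is$ and the part of $\Omega_1$ in the rows $R^\star\setminus\{\is\}$. Consider the columns $j$ that this part avoids and that have $(\is,j)\notin\Omega_3$. Let $N_j$ indicate $(\is,j)\in\Omega_1$. Let $Y_j$ record the class of $j$ and whether $(\is,j)\in\Omega_2$, with $\circ$ for $\mathcal A$ and $\bullet$ for $\mathcal B$. Here $\nu_0(1,\circ)=\theta$, $\nu_0(0,\circ)=(1-\theta)/2$ and $\nu_0(0,\bullet)=(1-\theta)/8$. Take $\zeta=p/8$.
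\item \emph{World $-$, with $\sigma=-1$.} Condition on $\Omega_3,\Omega_1,R^\star,\mathcal C,\is$. Consider the columns $j\in\mathcal C$ with $(\is,j)\notin\Omega_3$. Let $N_j$ indicate $(\is,j)\in\Omega_2$. Let $Y_j$ be $\bullet$ if $j\in\mathcal B$, and $\circ$ otherwise. Here $\nu_0(1,\circ)=1/2$ and $\nu_0(0,\circ)=\nu_0(0,\bullet)=1/4$. Take $\zeta=p/4$.
\end{itemize}
In all three worlds, the first phase shows only the value $+1$ and the second phase only $-1$.

Each perturbed world is a mixture of oblivious adversaries. To see this, condition on $R^\star,\is,\mathcal B,\mathcal C$ and on the parts of $\Omega_1,\Omega_2$ outside $\{\is\}\times\mathcal B$. The positions in these parts get probability $1$. All other positions are then independent. A position of $\{\is\}\times\mathcal B$ appears with probability $\zeta/\nu_0(0,\bullet)\ge p$, in the first phase in world $+$ and in the second phase in world $-$. Every remaining position appears in the third phase, with probability at least $1/3$ by Bayes' rule.

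\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $\Pi_1,\Pi_2$ be the memory after the first and second phases. We compare the law of (final memory, $\is$, $\mathcal B$) in each perturbed world with its law in the reference world.

\emph{World $+$.} Condition on $\Omega_3$, and expose the rows of $\Omega_1$ in a random order of $R$. These rows are independent. So the expected information that $\Pi_1$ carries about the next row, given the earlier ones, is nondecreasing along the order, and these quantities sum to at most $s$. The $g$-th is therefore at most $s/(n/2-g+1)\le4s/n$. This bounds the average of $I(N;\Pi_1)$ under the conditioning that defines world $+$.

The last two phases, and $\mathcal B$, are generated from the conditioned data, $Y$ and fresh coins, by the same rule in both worlds. By Lemma~\ref{lem:plant} and Jensen's inequality, the distance is at most
\[
6\cdot\frac p8\sqrt{n\cdot\frac{4s}{n}\cdot g}=O\big(p\sqrt{sg}\big).
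\]

\emph{World $-$.} Given $\Omega_3,\Omega_1,R^\star,\mathcal C$, the $g$ rows of $\Omega_2$ are independent, and $\is$ is uniform in $R^\star$ and independent of them. So $I(N;\Pi_2)\le s/g$ on average. The third phase is determined by the conditioned data and $Y$. By Lemma~\ref{lem:plant}, the distance is $O\big(p\sqrt{ns/g}\big)$.

Worlds $+$ and $-$ are thus at distance $O\big(p\,s^{1/2}n^{1/4}\big)$. A correct algorithm tells them apart by its answer on $\{\is\}\times\mathcal B$, so the distance is at least $1/3-o(1)$. We conclude that $s=\Omega\big(1/(p^2\sqrt n)\big)$.
\end{proof}

\section{Conclusions}

We showed that a semi-random adversary can be neutralized online and in nearly-linear memory, as long as a small error is acceptable. Exact recovery in one pass is polynomially more expensive, with exponent $3/2$ or $2$ according to what the adversary sees.

Several questions remain. We have no multi-pass lower bound, so we do not know whether constantly many passes and $\tO(n)$ memory suffice against an adaptive adversary. Our polynomial-time exact algorithms depend polynomially on the magnitude of the entries, and we have not optimized the dependence on $\mu$ and $r$. Finally, the filter needs $p$ to scale as $\beta^{-4}$ and takes time $\tO(n^2)$ for fixed $\beta$. Offline reweighting \cite{CG18} needs only $\beta^{-2}$ and is nearly linear in the number of revealed entries. It would be interesting to match both bounds in one pass.

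\appendix

\section{Omitted Proofs from Section~\ref{sec:filter}}
\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\Delta$ be either of the two updates. Since $\lambda\le1/20$, we have $\norm\Delta\le1$ and $\Delta^2\preceq2\lambda^2D_e$. The Golden--Thompson inequality and $e^\Delta\preceq I+\Delta+\Delta^2$ give
\[
\tr e^{\Theta+\Delta}-\tr e^\Theta\le\inner{P,\Delta}+2\lambda^2\inner{P,D_e}.
\]
For a kept edge, the right side is $\lambda\inner{P,D_e}(3\lambda-c(e))$, and $c(e)\ge3\lambda$. For a template edge it is $\lambda\inner{P,D_e}(c(e)-5\lambda)$, and $c(e)\le5\lambda$. So $\tr e^\Theta\le2n$ throughout, and $\Theta\preceq\ell I$. Explicitly,
\[
\Theta=\lambda\Big(\sum_{e\in Q\cap S}A_e-\sum_{e\in H}A_e\Big)+\lambda^2\sum_{e\in H}D_e-7\lambda^2\sum_{e\in Q\cap S}D_e .
\]
The last term has norm at most $14\lambda^2\rho n=14\ell$. The diagonal entries of $\Theta$ now show that $\lambda^2\deg_H(v)\le15\ell$ for every line $v$.

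The middle term is positive semidefinite, so the first term has largest eigenvalue at most $15\ell$. That eigenvalue equals the norm of the first term, namely $\lambda\norm{(Q\cap S)-H}$. All three terms thus have norm at most $15\ell=15\lambda^2\rho n$, which proves the claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
We store $Q$ and the log, and never write down $S$. The next update made by \textsc{Settle} is at the first low position of $Q$ that has not yet had a template update.

The shadow can be read off the log. A position $e$ enters $S$ at the first $t$ such that $e$ is low after $t$ updates, and update $t+1$ is not a template update at a position preceding $e$.

By Lemma~\ref{lem:potential} and induction, $\Theta$ has $\tO(n/\beta^2)$ nonzero entries and norm $O(\ell)$. All eigenvalues of $P$ therefore lie between $n^{-O(1)}$ and $n^{O(1)}$. A Taylor polynomial of degree $O(\log n)$ applies $e^{\Theta}$ or $e^{\Theta/2}$ to a vector, with any inverse polynomial error, in time and space $\tO(n/\beta^2)$.

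For (1), apply $e^\Theta$ to $\chi_i$ and $\chi_j$ to estimate $c(i,j)$. To test membership in a shadow, do this for each prefix of the log.

For (2), let $z_v$ be the rows of $e^{\Theta/2}$, so that
\[
c(i,j)=1-\frac{\norm{z_i-z_j}^2}{\norm{z_i}^2+\norm{z_j}^2}.
\]
After each update, apply a fresh Johnson--Lindenstrauss projection to dimension $O(\log n/\lambda^2)$. With probability $1-n^{-10}$ it preserves all these squared lengths within a factor of $1\pm\lambda/10$, which gives accurate estimates. Computing the projected vectors and scanning $Q$ takes time $\tO(n/\beta^4)$ for each of the $\tO(n/\beta^2)$ updates. Each of the at most $n^2$ arrivals takes time $\tO(1/\beta^2)$.
\end{proof}

\section{Matrices with Large Entries}
\label{app:large}

Here we show that the exponents $3/2$ and $2$ do not depend on the entries being small. The algorithms in this appendix take exponential time.

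\begin{theorem}
Let $\Ms$ be $\mu$-incoherent of rank $r$, with integer entries in $[-q,q]$. Let $p\ge p_0=C\mu^2r^5\log(qn)/n$. With high probability, $\Ms$ can be recovered in one pass using
\begin{enumerate}
\item[(1)] $\sqrt r\,n^{3/2}\,\mathrm{polylog}(qn)$ bits against an oblivious adversary, and
\item[(2)] $(p_0/p)\,n^2\,\mathrm{polylog}(qn)$ bits against an adaptive adversary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of integer matrices with rank at most $r$ and entries in $[-q,q]$. Each is determined by $r$ of its rows and $r$ of its columns. So $|\mathcal M|\le e^k$ for some $k=\Theta(nr\log(qn))$, and $\mathcal M$ can be enumerated in $k\,\mathrm{polylog}(qn)$ space.

\emph{Counting competitors.} We claim that at most $e^{p_0t/4}$ matrices $Z\in\mathcal M$ differ from $\Ms$ in exactly $t$ entries, and that none does if $0<t<n/(80h)$. For $t>n^2/(40h^2)$, the bound $e^k$ suffices.

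For smaller $t$, apply Lemma~\ref{lem:pivot}. Since $Z$ has rank at most $r$, we have $Z_{i,j}=\inner{u_i,v_j}$. So $Z=\Ms$ outside a set $B$ of at most $80ht/n<\alpha n$ lines. By (F2), $\Ms$ has an invertible $r\times r$ block that avoids $B$. Hence $Z$ is determined by $B$ and by $r$ entries in each line of $B$. This leaves at most $(2n(2q+1)^r+1)^{80ht/n}\le e^{p_0t/4}$ choices, proving the claim.

By a union bound, a sample of rate $p_0$ determines $\Ms$ within $\mathcal M$ with high probability. Storing each entry with probability $p_0/p$ proves (2).

\emph{The algorithm for (1).} Let $\rho=\sqrt k/n$. If $\rho\ge1/2$, store everything. Otherwise draw a template $Q$ of density $\rho$. The log now consists of \emph{facts} and \emph{guesses}, each of which is a position together with a value. A matrix in $\mathcal M$ has weight $0$ if it contradicts a fact, and otherwise weight $2^w$, where $w$ is the number of guesses it contradicts. A position $e$ is \emph{predictable} with value $a$ if the matrices with $Z_e\ne a$ carry at most a $\rho$ fraction of the total weight.

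We maintain a partial function $f$. At the start and after every new fact, repeat the following while possible. Take the first predictable position $e$ where $f$ is undefined, set $f(e)$ to the predicted value, and log this as a guess if $e\in Q$. As in Lemma~\ref{lem:implement}, we can evaluate $f$ from the prefixes of the log, so it need not be stored.

When an entry arrives at $e$, we log it as a fact if $f(e)$ is undefined. We store it unless $f(e)=\Ms_e$. At the end, we output a matrix of $\mathcal M$ that fits all stored entries and agrees with $f$ in as many positions as possible.

\emph{Memory.} A guess multiplies the total weight by at most $1+\rho$, and a fact multiplies it by at most $1-\rho$. If $w$ guesses are wrong, then $\Ms$ has weight $2^w$. With high probability $|Q|\le2\rho n^2$, and so
\[
w\ln2+\rho\cdot\#\{\text{facts}\}\le k+\rho|Q|\le3k .
\]
Thus there are at most $3k/\rho$ facts, and $w\le5k$. Each wrong value of $f$ becomes a guess with probability $\rho$, independently of the past. By the Chernoff bound, $f$ has at most $20k/\rho$ wrong values with high probability. The template, the log and the stored entries therefore have total size $O(n\sqrt k)$.

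\emph{Correctness.} Let $F$ be the set of positions that would be stored if revealed at their turn. Outside $F$ we have $f=\Ms$. Suppose $Z\in\mathcal M$ differs from $\Ms$ on a set $\Delta$ of size $t>0$. The probability that $|\Delta\cap F|\ge t/2$ and no entry of $\Delta$ is stored is at most $e^{-pt/2}$. By the count above, with high probability this happens for no $Z$.

Consequently, if $Z\ne\Ms$ fits the stored entries, then $f$ agrees with $\Ms$ on more than half of $\Delta$. So $\Ms$ agrees with $f$ in more positions than $Z$ does, and the output is $\Ms$.
\end{proof}

\end{document}
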